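\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dv}{\mathrm{div}\,}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\g}{\bm{g}}
\newcommand{\I}{\bm{I}_p}
\newcommand{\Mh}{\hat{\bm{M}}}
\newcommand{\sh}{\hat{\sigma}}

\title{Positive definite unbiased estimation of\\
the MSE matrices of shrinkage estimators:\\
half shrinkage and a three-quarters law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The least squares estimator comes with a matrix which is positive definite, is unbiased for its mean squared error (MSE) matrix, and defines a valid confidence ellipsoid. In this article we determine how much of the Stein effect is compatible with these three properties. As the dimension and the residual degrees of freedom grow, the answer is three quarters of the James--Stein risk reduction, at every signal-to-noise ratio. The upper bound holds for all estimators. It is approached by moving just under halfway from the observation to the positive-part Stein estimator. The resulting ellipsoid is smaller than the $F$ sphere for every sample and, beyond a finite size of the problem, has higher coverage at every parameter. Past the halfway point its minimum coverage tends to zero. We also show that, with known variance and any prior, the posterior MSE matrix of the midpoint of the observation and the posterior mean is exactly unbiased in the frequentist sense.
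\end{abstract}

\section{Introduction}
Shrinkage estimators of a normal mean have been known to dominate least squares since James and Stein \cite{JS}. Least squares nevertheless keeps a practical advantage. A single matrix, reported with it, has the following properties.
\begin{enumerate}
\item[(P)] It is positive definite.
\item[(U)] It is an unbiased estimator of the MSE matrix.
\item[(C)] With the $F$ critical value, it defines a valid confidence ellipsoid.
\end{enumerate}

Carter et al.\ \cite{Carter} set out to provide such a matrix for the James--Stein estimator. They derived the uniformly minimum variance unbiased estimator (UMVUE) of its MSE matrix and studied the associated ellipsoid by asymptotic expansions. Wan et al.\ \cite{Wan} treated more general shrinkage rules. These UMVUEs can fail (P). The same difficulty affects design-unbiased MSE estimators in small area estimation (Rivest and Belmonte \cite{RB}, Rao et al.\ \cite{Rao}). Kubokawa and Srivastava \cite{KS} and Hara \cite{Hara} restored (P) by giving up (U), and Hara's simulations show that (C) can still fail.

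A separate literature, reviewed by Casella and Hwang \cite{CH}, improves on the usual confidence set, mostly with known variance. It includes the recentered spheres of Brown \cite{Brown}, Joshi \cite{Joshi} and Hwang and Casella \cite{HC}, the posterior covariance ellipsoids of Berger \cite{Berger}, and the smaller sets of Shinozaki \cite{Shinozaki} and Tseng and Brown \cite{TB}. These sets are not built from unbiased estimators of the MSE matrix. To our knowledge it has remained open whether an estimator improving on least squares can have (P), (U) and (C) together, and at what cost.

In this article we answer both questions by letting the point estimator vary. The mechanism is visible for the linear rule $(1-\psi)\X$ with unit variance, whose UMVUE is $(1-2\psi)\I+\psi^2\X\X'$. Suppose that the mean has the prior $\mathrm{N}_p(\bm0,\tau^2\I)$, so that the best $\psi$ is $\rho=1/(1+\tau^2)$. In each direction orthogonal to $\X$ the mean squared error is $1-\rho$, whatever $\psi$ is, while the UMVUE reports $1-2\psi$. A valid ellipsoid should therefore require $\psi\le\rho/2$, and half of the shrinkage yields three quarters of the risk reduction. Our main result, Theorem \ref{th:main}, shows that no estimator of any form escapes this bound, and that one procedure attains it for all $\tau$ with guaranteed frequentist coverage.

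Section 2 fixes notation. Section 3 shows that half shrinkage gives nonnegative definite UMVUEs. Section 4 gives bounds for arbitrary estimators. Section 5 treats confidence sets and proves the main result, and Section 6 lists open points. The longer proofs are in the Appendix.

\section{Preliminary facts on the unbiased estimation of MSE matrices}
We observe independent variables
\[
\X\sim\mathrm{N}_p(\bt,\sigma^2\I),\qquad S\sim\sigma^2\chi^2_n ,
\]
the canonical form of the linear model. Put $\sh^2=S/n$, $t=\|\X\|^2/\sh^2$ and $\bm P=\X\X'/\|\X\|^2$. An estimator $\bd$ is any measurable function of $(\X,S)$ for which
$\bm M(\bd)=\E[(\bd-\bt)(\bd-\bt)']$ is finite at all parameters. Its MSE is $R(\bd)=\tr\bm M(\bd)$.

An integrable symmetric matrix statistic $\Mh$ is \emph{unbiased} if $\E[\Mh]=\bm M(\bd)$ at all parameters. It is \emph{conservative} if $\E[\Mh]\ge\bm M(\bd)$ in the nonnegative definite order at all parameters, which is the matrix form of the frequentist validity of Lu and Berger \cite{LB}. We consider the sets
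\begin{equation}\label{ell}
C(\bd,\Mh)=\{\bt: Q\le q\},\qquad Q=(\bd-\bt)'\Mh^{-1}(\bd-\bt).
\end{equation}
Unless stated otherwise, $q/p$ is the upper $\alpha$ point of the $F(p,n)$ distribution. For singular $\Mh\ge\bm0$, (\ref{ell}) means $\{\bd+\Mh^{1/2}\bm v:\|\bm v\|^2\le q\}$. The $F$ sphere is $C_0=C(\X,\sh^2\I)$.

Let $\bd=\X+\g(\X,S)$, and let $\nabla\g$ be the Jacobian in $\X$. Stein's identity \cite{Stein} gives
$\bm M(\bd)=\E[\sigma^2(\I+\nabla\g+\nabla\g')+\g\g']$. By Fubini's theorem,
$\sigma^2\E[f(S)]=\E[(S/2)\int_0^1f(uS)u^{n/2-1}du]$ for integrable $f$. Hence, as in Efron and Morris \cite{EM} and Wan et al.\ \cite{Wan}, the UMVUE is
\begin{equation}\label{umvue}
\Mh_0(\bd)=\frac S2\int_0^1(\I+\nabla\g+\nabla\g')(\X,uS)\,u^{n/2-1}du+\g\g' .
\end{equation}
By completeness it is the only unbiased function of $(\X,S)$. If $\sigma^2$ is known, the first term is replaced by $\sigma^2(\I+\nabla\g+\nabla\g')$.

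For $\bd=(1-\psi(t))\X$, with $\psi$ Lipschitz and with $\psi$ and $t\psi'$ bounded, (\ref{umvue}) becomes
\begin{equation}\label{radial}
\Mh_0(\bd)=\sh^2\{(1-B)(\I-\bm P)+\ell\bm P\},\qquad \ell=1-B-2tB'+t\psi^2 ,
\end{equation}
where $B(t)=n\int_0^1\psi(t/u)u^{n/2-1}du$. Equivalently, $B$ is the unique bounded solution of
\begin{equation}\label{ode}
2\psi=B-2tB'/n .
\end{equation}

\section{Nonnegative definite unbiased estimators of the MSE matrix}
\subsection{Half shrinkage}
Call an estimator $\bm d$ \emph{monotone} if, for each $s$, the map $\bm d(\cdot,s)$ is locally Lipschitz and
$(\bm x-\bm y)'\{\bm d(\bm x,s)-\bm d(\bm y,s)\}\ge0$ for all $\bm x,\bm y$. Examples are the positive-part Stein estimator and least squares with any convex penalty, whose tuning constant may depend on $S$.

\begin{theorem}\label{th:half}
Let $\bm d$ be monotone and put $\bm J=(\nabla\bm d+\nabla\bm d')/2$. Then $\bd=(\X+\bm d)/2$ has
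\[
\Mh_0(\bd)=\frac S2\int_0^1\bm J(\X,uS)u^{n/2-1}du+\frac14(\X-\bm d)(\X-\bm d)'\ \ge\ \bm0 .
\]
With known variance the first term is $\sigma^2\bm J$.
\end{theorem}
\begin{proof}
For each vector $\bm v$, the function $\bm v'\bm d$ is nondecreasing along the direction $\bm v$. So $\bm J\ge\bm0$, and Stein's identity
$\E[\bm v'(\X-\bt)\,\bm v'\bm d]=\sigma^2\E[\bm v'\bm J\bm v]$ holds by Tonelli's theorem. Now apply (\ref{umvue}) to $\g=(\bm d-\X)/2$, for which $\I+\nabla\g+\nabla\g'=\bm J$.
\end{proof}

\subsection{Agreement with the posterior MSE matrix}
The posterior risk of a Bayes estimator is in general biased for its frequentist risk (Stein \cite{Stein}; see Fourdrinier and Wells \cite[Section 2.2]{FW}). At the midpoint the bias vanishes.

\begin{theorem}\label{th:bayes}
Let $\sigma^2=1$ be known. Let $\pi$ be a possibly improper prior whose marginal density $m$ is finite and whose posterior mean $\bd_\pi$ has finite MSE. Then $\bd=(\X+\bd_\pi)/2$ satisfies
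\begin{equation}\label{agree}
\Mh_0(\bd)=\E_\pi[(\bd-\bt)(\bd-\bt)'\mid\X].
\end{equation}
If $\pi$ is proper, $\bd$ attains exactly three quarters of the reduction in Bayes risk that $\bd_\pi$ attains over $\X$. It is then the only continuously differentiable estimator with finite Bayes risk that satisfies (\ref{agree}).
\end{theorem}
\begin{proof}
Put $\bm s=\nabla\log m$. Then $\bd_\pi=\X+\bm s$, and the posterior covariance matrix is $\I+\nabla\bm s$. In particular $\bd_\pi$ is monotone. The posterior MSE matrix of $\X+\g$ is $\I+\nabla\bm s+(\g-\bm s)(\g-\bm s)'$. Subtracting it from $\I+\nabla\g+\nabla\g'+\g\g'$ leaves
\[
(\nabla\bm v+\nabla\bm v')/m,\qquad \bm v=m\,(\g-\bm s/2).
\]
This proves (\ref{agree}). Conversely, if the difference vanishes, then $\bm v$ is affine. For proper $\pi$ and finite Bayes risk we have $(\int\|\bm v\|)^2\le\int\|\bm v\|^2/m<\infty$, so $\bm v=\bm0$. Finally, the Bayes risks of $\X$ and $\bd$ exceed that of $\bd_\pi$ by $\E\|\bm s\|^2$ and $\E\|\bm s\|^2/4$, respectively.
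\end{proof}

\begin{remark}\rm
The midpoint itself appears as ``half-denoising'' in Hyv\"arinen \cite{Hyv} and Beyler and Bach \cite{BB}, where the aim is to reproduce the prior distribution. By a linear change of variables, (\ref{agree}) holds for any known covariance matrix. Thus, in the Fay--Herriot model with a hierarchical prior, the posterior MSE of the midpoint is a nonnegative, design-unbiased MSE estimator in every area, whether or not the prior is correct.
\end{remark}

\section{Bounds for arbitrary estimators}
\subsection{A lower bound on the MSE at every parameter}
At $\bt=\bm0$ the James--Stein estimator has MSE $2\sigma^2(n+p)/(n+2)$. For large $p$ and $n$, the next theorem shows that an MSE of this size, at even one point, forces the UMVUE to fail (P). No smoothness or equivariance is assumed. Let $\varphi$ be the standard normal density, and let $r_0\approx2.331$ be the root of $r=\tan(r/2)$ in $(0,\pi)$.

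\begin{theorem}\label{th:point}
\begin{enumerate}
\item[(i)] If $p\ge2$ and $\bm M(\bd)$ has a nonnegative definite unbiased estimator, then at every parameter
\[
\frac{R(\bd)}{\sigma^2}\ge\frac p4-\frac{2}{p-1}\Bigl(\frac2e\Bigr)^{p/2}.
\]
\item[(ii)] If $\bm v$ is a unit vector and $\bm v'\bm M(\bd)\bm v$ has a nonnegative unbiased estimator, then at every parameter
$\bm v'\bm M(\bd)\bm v/\sigma^2\ge2r_0\varphi(r_0)\approx0.123$.
\end{enumerate}
The value $p/4$ is attained at $\bt=\bm0$ by $\X/2$, for which $\Mh_0=\X\X'/4$. The bound in (ii) is attained when $\sigma^2$ is known.
\end{theorem}
\begin{proof}
After a shift and a rescaling, the parameter in question is $\bt=\bm0$, $\sigma=1$. Expectations below are taken there. Unbiasedness says that
\[
\E\bigl[e^{\bt'\X}\{\Mh-(\bd-\bt)(\bd-\bt)'\}\bigr]=\bm0
\]
for all real $\bt$, and hence for all complex $\bt$. By Fourier inversion, every smooth compactly supported $f$ satisfies
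\[
\E[f\Mh]=\E[f\bd\bd'-(\nabla f)\bd'-\bd(\nabla f)'+f\cdot(\X\X'-\I)].
\]
Here we used $\E[\nabla^2f]=\E[f\cdot(\X\X'-\I)]$. Mollification and truncation extend the identity to bounded Lipschitz $f$. Apply it to the entries of a bounded Lipschitz symmetric matrix $\bm A(\bm x)\ge\bm0$, and write $(\dv\bm A)_i=\sum_j\partial_jA_{ij}$. Since $\tr\bm A\Mh\ge0$,
\begin{equation}\label{dual}
R(\bd)\ge R(\bd)-\E[\tr\bm A\Mh]
=\E[\bd'(\I-\bm A)\bd+2\bd'\dv\bm A+\tr\bm A-\X'\bm A\X].
\end{equation}

(i) Put $r=\|\X\|$, $w=\min\{1,r^2/(2p-2)\}$ and $\bm A=w(\I-\bm P)$. Then $\I-\bm A\ge\bm P$ and $\dv\bm A=-(p-1)w\X/r^2$. Minimizing the last integrand of (\ref{dual}) over $\bd$ gives
\[
R(\bd)\ge\E\Bigl[(p-1)w-\frac{(p-1)^2w^2}{r^2}\Bigr]
=\frac p4-\E\Bigl[\frac{(r^2-2p+2)_+^2}{4r^2}\Bigr].
\]
By $x_+^2\le(8/e)^2e^{x/4}$ and $\E[e^{r^2/4}]=2^{p/2}$, the last expectation is at most $8e^{-3/2}(2/e)^{p/2}/(p-1)$.

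(ii) Let only $\bm v'\bt$ vary. The other coordinates of $\X$ are then ancillary, as $S$ is, so (\ref{dual}) applies with $p=1$ and $x=\bm v'\X$. Put
\[
\delta^*(x)=\{x-\tan(x/2)\}1(|x|\le r_0),\qquad
A(x)=1-\exp\Bigl(-\int_{|x|}^\infty\delta^*\Bigr).
\]
Then $0\le A<1$, and the last integrand of (\ref{dual}) is minimized at $-A'/(1-A)=\delta^*$. The unbiased MSE estimator of $\delta^*$ is $(x^2-1)1(|x|>r_0)$. It is nonnegative and its product with $A$ is zero, so equality holds in (\ref{dual}) for $\delta^*$. The minimum is therefore $\E[(x^2-1)1(|x|>r_0)]=2r_0\varphi(r_0)$.
\end{proof}

\subsection{An upper bound on the risk reduction}
We now take (C) into account. Let $\E_\tau$ and $\Pr_\tau$ include an average over $\bt\sim\mathrm N_p(\bm0,\tau^2\sigma^2\I)$. The Bayes rule that knows $\tau$ reduces the average MSE by $p\sigma^2/(1+\tau^2)$. We define
\[
\mathcal E_\tau(\bd,\Mh)=\frac{p\sigma^2-\E_\tau[\tr\Mh]}{p\sigma^2/(1+\tau^2)} .
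\]
For unbiased $\Mh$, this is the fraction of the Bayes reduction that $\bd$ achieves. For conservative $\Mh$, it is the fraction that $\Mh$ reports. For the James--Stein estimator and its UMVUE it equals $n(p-2)/\{(n+2)p\}$, which tends to one as $\min(p,n)\to\infty$.

\begin{theorem}\label{th:upper}
Fix $\tau>0$ and $0<\alpha\le1$. Let $p\to\infty$ with $n$ arbitrary, and let $q$ be any critical values with $\limsup q/p\le1$. Suppose that $\Mh\ge\bm0$ is conservative and that $\liminf\Pr_\tau\{\bt\in C(\bd,\Mh)\}\ge1-\alpha$. Then
\[
\limsup\mathcal E_\tau(\bd,\Mh)\le1-\tfrac14(1-\alpha\tau^2)_+^2 .
\]
\end{theorem}

The proof is in Appendix A. The case $\alpha=1$ imposes no coverage and gives the cost of nonnegative definiteness alone. That bound is attained, as $\min(p,n)\to\infty$, by $\psi(t)=\min(1/2,p/t)$. Indeed, Theorem \ref{th:half} applies with $\bm d=(1-2p/t)_+\X$. With $\rho=1/(1+\tau^2)$, the excess over the minimal Bayes risk is $\E_\tau[(\psi-\rho)^2\|\X\|^2]$, and $\psi\to\min(1/2,\rho)$ in probability. So nonnegative definiteness alone is asymptotically free when $\tau\ge1$. As $\alpha\to0$, however, the bound tends to $3/4$ for every $\tau$.

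\section{Confidence sets centered at shrinkage estimators}
\subsection{Ellipsoids improving on the $F$ sphere}
Let $p\ge3$, $\nu=n/(n+2)$ and $t_0=\nu(p-2)$. The positive-part Stein estimator is $\bd_{JS}^+=(1-t_0/t)_+\X$. For $0<\kappa\le1$, define
\[
\bd_\kappa=(1-\kappa)\X+\kappa\bd_{JS}^+,\qquad
\Mh_\kappa=\Mh_0(\bd_\kappa),\qquad C_\kappa=C(\bd_\kappa,\Mh_\kappa).
\]
Then $\Mh_\kappa$ is given by (\ref{radial}) with $\psi=\kappa\min(1,t_0/t)$ and
\begin{equation}\label{Bk}
B(t)=\begin{cases}2\kappa\{1-(1-\nu)(t/t_0)^{n/2}\},&t\le t_0,\\ 2\kappa\nu t_0/t,&t\ge t_0.\end{cases}
\end{equation}

\begin{theorem}\label{th:cover}
\begin{enumerate}
\item[(i)] Let $\kappa<1/2$. For all $p\ge3$ and $n\ge1$, $\Mh_\kappa$ is positive definite and
\begin{equation}\label{trace}
\tr\Mh_\kappa\le\sh^2\{p-(2\kappa-\kappa^2)\,t_0\min(1,t_0/t)\}.
\end{equation}
Hence $R(\bd_\kappa)<p\sigma^2$, and $C_\kappa$ has smaller volume than $C_0$ for every sample.
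\item[(ii)] Let $\kappa<1/2$ and let $\mathcal I\subset(0,1/2)$ be compact. There is an $N$ such that, whenever $\min(p,n)\ge N$ and $\alpha\in\mathcal I$,
\[
\Pr(\bt\in C_\kappa)>1-\alpha\quad\text{for all }(\bt,\sigma^2).
\]
\item[(iii)] Let $\kappa>1/2$. Then $\Mh_\kappa$ has a negative eigenvalue with positive probability. If $\min(p,n)\to\infty$ and $\|\bt\|^2/(p\sigma^2)\to\tau^2>2\kappa-1$, then $\Pr(\Mh_\kappa>\bm0)\to1$ and yet $\Pr(\bt\in C_\kappa)\to0$ for each fixed $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $\ell\ge1-B\ge1-2\kappa$, and $\tr\Mh_\kappa/\sh^2=p-pB-2tB'+t\psi^2$. For $t\ge t_0$ this gives equality in (\ref{trace}). For $t<t_0$, use $B\ge2\kappa\nu$, $-2tB'\le4\kappa\nu$ and $t\psi^2\le\kappa^2t_0$. The arithmetic--geometric mean inequality then gives $|\Mh_\kappa|<\sh^{2p}$.

(ii) is proved in Appendix C.

(iii) The first claim follows from $B(0)=2\kappa$. In the stated limit, $t/p\to1+\tau^2$ and $B\to2\kappa/(1+\tau^2)<1$ in probability. The part of $\bd_\kappa-\bt$ orthogonal to $\X$ is $-(\I-\bm P)\bt$, and $\|(\I-\bm P)\bt\|^2/(p\sh^2)\to\tau^2/(1+\tau^2)$. Its contribution to $Q/p$ therefore tends to $\tau^2/(1+\tau^2-2\kappa)>1$, while $q/p\to1$.
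\end{proof}

\begin{remark}\rm
The argument for (iii) with $\kappa=1$ also applies to the James--Stein ellipsoid of Carter et al.\ \cite{Carter}, since $t>t_0$ with probability tending to one. It applies as well to any positive definite modification of the UMVUE that, with probability tending to one, does not raise the eigenvalue $\sh^2(1-B)$ or change the eigenvectors. Thus repairing the UMVUE only near the region where it is indefinite cannot restore (C). This agrees with the undercoverage in Hara's simulations \cite[Section 5.2]{Hara}.
\end{remark}

With a smaller amount of shrinkage, (P), (U) and (C) can be reconciled in every dimension in which the Stein effect exists. We use estimators of the type introduced by Brown \cite{Brown} and Joshi \cite{Joshi}.

\begin{theorem}\label{th:all}
Let $p\ge3$, $n\ge1$ and $0<\alpha<1$. Put $B(t)=a/(t+b)$, define $\psi$ by (\ref{ode}), and let $\bd=(1-\psi(t))\X$. If $a>0$ is small enough, and $b$ is then large enough, the following hold. For every sample, $\Mh_0(\bd)$ is positive definite and $C(\bd,\Mh_0(\bd))$ has smaller volume than $C_0$. At every parameter, $R(\bd)<p\sigma^2$ and the coverage probability exceeds $1-\alpha$.
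\end{theorem}
The proof is in Appendix D.

\subsection{The three-quarters law}
Consider families of pairs $(\bd,\Mh)$ indexed by $(p,n)$, with limits taken as $\min(p,n)\to\infty$. As for least squares, the pair is not allowed to depend on the confidence level. Call a family \emph{calibrated} if $\Mh\ge\bm0$, if $\Mh$ is conservative, and if
\[
\liminf\ \inf_{\bt,\sigma^2}\Pr\{\bt\in C(\bd,\Mh)\}\ge1-\alpha\qquad\text{for every }\alpha\in(0,1/2).
\]

\begin{theorem}\label{th:main}
Every calibrated family has $\limsup\mathcal E_\tau\le3/4$ for every $\tau>0$.

Conversely, there are constants $\kappa=\kappa_{p,n}<1/2$ for which $\mathcal E_\tau(\bd_\kappa,\Mh_\kappa)\to3/4$ for every $\tau>0$, and the following hold. The matrix $\Mh_\kappa$ is positive definite and exactly unbiased, and $\bd_\kappa$ dominates $\X$. For each $\alpha\in(0,1/2)$ and all large $\min(p,n)$, the set $C_\kappa$ has smaller volume than $C_0$ for every sample and higher coverage at every parameter.
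\end{theorem}
\begin{proof}
For the first claim, let $\alpha\to0$ in Theorem \ref{th:upper}. For the second, take $j\ge4$, $\kappa_j=1/2-1/j$ and $\mathcal I_j=[1/j,1/2-1/j]$. Choose strictly increasing $N_j$ from Theorem \ref{th:cover}(ii). Put $\kappa_{p,n}=\kappa_j$ when $N_j\le\min(p,n)<N_{j+1}$, and $\kappa_{p,n}=1/4$ below $N_4$. Under $\Pr_\tau$ we have $\sh^2/\sigma^2\to1$ and $t_0/t\to1/(1+\tau^2)$ in probability. So (\ref{trace}) and Fatou's lemma give $\liminf\mathcal E_\tau\ge3/4$. The rest follows from Theorem \ref{th:cover} and the first claim.
\end{proof}

\begin{remark}\rm
The lost quarter concerns the center of the ellipsoid and does not affect its volume exponent. By (\ref{radial}) and (\ref{Bk}), this family has $|\Mh_\kappa|^{1/p}/\sigma^2\to\tau^2/(1+\tau^2)$ in $\Pr_\tau$-probability. The limit is the posterior variance, in units of $\sigma^2$, of a Bayesian who knows $\tau$.
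\end{remark}

\section{Concluding remarks}
A shrinkage estimator can be reported in the same way as least squares, with one positive definite matrix that is unbiased and gives valid ellipsoids. In high dimension this costs one quarter of the risk reduction, for estimators of any form, and half shrinkage pays no more than that.

The coverage inequalities in Theorems \ref{th:cover}(ii) and \ref{th:all} have no error term, but our proofs give no numerical values for $N$, $a$ and $b$. The largest $\kappa$ that keeps the nominal coverage for given $(p,n,\alpha)$ remains to be found. We also leave open when the ellipsoids that come from Theorem \ref{th:bayes} have frequentist coverage for hierarchical priors with unequal variances.

\section*{Appendix}
\appendix
\section{Proof of Theorem \ref{th:upper}}
Take $\sigma=1$, and put $\rho=1/(1+\tau^2)$ and $\gamma=1-\rho$. Under $\Pr_\tau$ we have $\X\sim\mathrm N_p(\bm0,\I/\rho)$ and $\bt\mid(\X,S)\sim\mathrm N_p(\gamma\X,\gamma\I)$. We may assume $\E_\tau[\tr\Mh]\le p$, since otherwise $\mathcal E_\tau<0$. Then $\E_\tau\|\bd-\X\|^2\le4p$. Define
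\[
k=\E_\tau[\X'(\X-\bd)]/p,\qquad M_\parallel=\tr\bm P\Mh,\qquad M_\perp=\tr(\I-\bm P)\Mh .
\]
The numbers $k$ are bounded.

\medskip\noindent\emph{The MSE.}
We have $\E_\tau[\X'(\bd-\gamma\X)]=p(1-k)$. By the Cauchy--Schwarz inequality,
\[
\E_\tau[\tr\Mh]\ge\E_\tau\|\bd-\bt\|^2=p\gamma+\E_\tau\|\bd-\gamma\X\|^2\ge p\gamma+p\rho(1-k)^2 .
\]
That is,
\begin{equation}\label{A1}
\mathcal E_\tau\le1-(1-k)^2 .
\end{equation}

\noindent\emph{The direction of $\X$.}
We test conservativeness against a slightly narrower prior. For large $p$, let $\E_1$ refer to the normal prior with $\rho$ replaced by $\rho_1=\rho(1+2/p)<1$, and put $\gamma_1=1-\rho_1$. Then
\begin{align}
\gamma_1^2\E_1[\X'\Mh\X]+\gamma_1\E_1[\tr\Mh]&=\E_1[\bt'\Mh\bt]
\ge\E_1[\{\bt'(\bd-\bt)\}^2]\notag\\
&\ge\gamma_1^2\{\E_1[\X'(\bd-\X)]\}^2 .\label{A2}
\end{align}
The last step uses $\E_1[\bt'\bd]=\gamma_1\E_1[\X'\bd]$ and $\E_1\|\bt\|^2=\gamma_1\E_1\|\X\|^2$.

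With $w=\rho\|\X\|^2/p$, the likelihood ratio of the two laws of $(\X,S)$ is $L=(1+2/p)^{p/2}e^{-w}$. It satisfies $L\le e$ and $wL\le1$. Hence
\[
\E_1[\X'\Mh\X]\le(p/\rho)\E_\tau[M_\parallel],\qquad \E_1[\tr\Mh]\le ep .
\]
Also $L\to1$ in probability, so $\E_\tau[(L-1)^2\|\X\|^2]=o(p)$. The Cauchy--Schwarz inequality gives $\E_1[\X'(\bd-\X)]=-kp+o(p)$. Thus (\ref{A2}) yields
\begin{equation}\label{A3}
\E_\tau[M_\parallel]\ge p\rho k^2-o(p).
\end{equation}

\noindent\emph{The other directions.}
Given $(\X,S)$, project $C(\bd,\Mh)$ on the orthogonal complement of $\X$. By the arithmetic--geometric mean inequality, the image has volume at most that of a ball of squared radius $qM_\perp/(p-1)$. The projection of $\bt$ has the conditional law $\mathrm N_{p-1}(\bm0,\gamma\bm I_{p-1})$. Among sets of given volume, the centered ball has the largest probability under this law. Therefore
\[
1-\alpha-o(1)\le\Pr{}_\tau\{\gamma\chi^2_{p-1}\le qM_\perp/(p-1)\},
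\]
where $\chi^2_{p-1}$ is independent of $M_\perp$. The law of large numbers and Markov's inequality give $\E_\tau[M_\perp]\ge(1-\alpha)\gamma p-o(p)$. Adding (\ref{A3}) and using $\gamma/\rho=\tau^2$, we obtain
\begin{equation}\label{A4}
\mathcal E_\tau\le1+\alpha\tau^2-k^2+o(1).
\end{equation}

If $\alpha\tau^2\ge1$, the theorem follows from (\ref{A1}). Otherwise put $k_0=(1+\alpha\tau^2)/2$. Use (\ref{A1}) when $k\le k_0$ and (\ref{A4}) when $k>k_0$. Both give $\mathcal E_\tau\le1-(1-k_0)^2+o(1)$.\hfill\qed

\section{A representation of the coverage probability}
Let $\Mh$ be as in (\ref{radial}), with $B<1$ and $B'\le0$. Rotate so that $\bt=\|\bt\|\bm e_1$. The variables
\[
T=\frac{\|\X-\bt\|^2}{\sh^2},\qquad \bm u=\frac{\X-\bt}{\|\X-\bt\|},\qquad V=\|\X-\bt\|^2+S
\]
are independent, and $\bm u$ is uniform on the sphere. Let $F$ be the distribution function of $T$, so that $F(q)=1-\alpha$. Its density is $f(T)\propto T^{p/2-1}(n+T)^{-(n+p)/2}$.

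Since $\sh^2=V/(n+T)$, we have $\bt/\sh=m\bm e_1$, where
\[
m=\mu\sqrt{\frac{n+T}{n+q}},\qquad \mu=\|\bt\|\sqrt{\frac{n+q}{V}} .
\]
Put $\Z=\sqrt T\bm u$, $z=\sqrt Tu_1$ and $U=T-z^2$. Then $\X/\sh=m\bm e_1+\Z$ and $t=(m+z)^2+U$. Splitting $\bd-\bt$ into its parts orthogonal and parallel to $\X$ gives
\begin{equation}\label{Q}
Q=\frac{m^2U}{t(1-B)}+\frac{(mz+T-t\psi)^2}{t\ell}.
\end{equation}
We condition on $V$. It then suffices to prove that $\Pr(Q\le q)>F(q)$ for every fixed $\mu\ge0$.

We need two further facts. First, with $\g=-\psi\X/\sh$, we have $(\bd-\bt)/\sh=\Z+\g$ and $\Mh/\sh^2\ge(1-B)\I+\g\g'$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{crude}
Q\le T/(1-B)+1 .
\end{equation}
Second, suppose that $Q=T+\epsilon Q_1+\epsilon^2Q_2+O(\epsilon^3)$ is smooth in $(T,\bm u,\epsilon)$. The root near $q$ of $Q=q$ is
$T^*=q-\epsilon Q_1+\epsilon^2(Q_1\partial_TQ_1-Q_2)+O(\epsilon^3)$. So the coefficient of $\epsilon^2$ in $\E[F(T^*)]$ is
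\begin{equation}\label{second}
-f\,\E[Q_2]+\tfrac12\partial_T\bigl(f\,\E[Q_1^2]\bigr)\qquad\text{at }T=q,
\end{equation}
where the expectations are over $\bm u$.

\section{Proof of Theorem \ref{th:cover}(ii)}
Suppose that the claim fails. Then there is a sequence of $(p,n,\alpha,\mu)$ with $\min(p,n)\to\infty$, $\alpha\in\mathcal I$ and $\Pr(Q\le q)\le F(q)$. Along a subsequence, one of the following holds.
\begin{enumerate}
\item[1.] $q/\mu$ is bounded.
\item[2.] $q/\mu\to\infty$ and $\mu^2/q\to\infty$.
\item[3.] $\mu^2/q$ is bounded.
\end{enumerate}
We obtain a contradiction in each case. Statements below hold far enough along the sequence, and $c,C$ are positive constants that do not vary along it. Put $\zeta=\sqrt q\,u_1$.

\begin{lemma}\label{lem:f}
We have $q/p\to1$, $q-p\to\infty$ and $f(q)\ge c/p$. Uniformly in $T\ge q/2$, we have $f(T)=O(f(q))$ and $f^{(j)}(T)=o(f(q))$ for $j=1,2,3$.
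\end{lemma}
\begin{proof}
Put $s^2=2/p+2/n$ and $k=\min(p,n)$. The variable $s^{-1}\log(T/p)$ is asymptotically standard normal. The product formula for the gamma function gives
\[
|\E[e^{i\xi\log\chi^2_k}]|^2=\prod_{j\ge0}\Bigl(1+\frac{\xi^2}{(k/2+j)^2}\Bigr)^{-1}\le(1+\xi^2/k^2)^{-k/2}.
\]
So the characteristic function of $s^{-1}\log(T/p)$ is bounded in modulus by $\{1+\xi^2/(4k)\}^{-k/4}$, which decreases in $k$. By Fourier inversion and dominated convergence, its density and the first three derivatives converge uniformly to those of $\varphi$. Hence $q-p\asymp sp$ and $f(q)\asymp1/(sp)$, and $f^{(j)}(T)=O((sp)^{-j-1})$ for $T\ge q/2$ and $0\le j\le3$. Finally, $s\to0$ and $sp\to\infty$.
\end{proof}
In particular $\E[\zeta]=0$, $\E[\zeta^2]=q/p\to1$, and each moment of $\zeta$ is bounded.

\medskip\noindent\textbf{Case 1.}
Let $y=q/\mu\in(0,y_0]$. The gain in coverage vanishes as $y\to0$, so a uniform approximation of the coverage would not determine its sign. We control four derivatives in $y$ instead. Put $x=T/q$, $h=q^{-1/2}$, $K=2+y_0^2$ and
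\[
\omega=\frac q{n+q},\quad \kappa_1=\frac{\kappa t_0}q,\quad\kappa_2=\nu\kappa_1,\quad
\eta=\frac qm=\frac y{\sqrt{1+\omega(x-1)}} .
\]
Both $\kappa_1$ and $\kappa_2$ tend to $\kappa$. Since $m^2\ge\mu^2n/(n+q)\ge q\min(q,n)/(2y_0^2)$, we have $\eta h\to0$ and $t>t_0$ uniformly for $0\le x\le K$. On this range, (\ref{Bk}) and (\ref{Q}) give $Q/q=\Phi$, where
\begin{gather*}
\Phi=\frac{x(1-u_1^2)}{D-2\kappa_2\eta^2h^2}
+\frac{\{\sqrt x\,u_1+\eta h(x-\kappa_1)\}^2}{D+2\kappa_2\eta^2h^2+\kappa_1^2\eta^2},\\
D=t/m^2=1+2\eta h\sqrt x\,u_1+\eta^2h^2x .
\end{gather*}
For $x\le1/2$ we have $\Phi\le x+o(1)<1$.

For $1/2\le x\le K$, regard the other arguments of $\Phi$ as free variables in the compact set
\[
|u_1|\le1,\qquad|h|\le h_0,\qquad|y|\le y_0,\qquad\omega,\kappa_1,\kappa_2\in[0,1].
\]
At $h=0$ we have $\Phi=x(1-u_1^2)+xu_1^2/(1+\kappa_1^2\eta^2)$. Since $\eta^2$ is nonincreasing in $x$, this function has $\partial_x\Phi\ge1/(1+2y_0^2)$. It is at most $1/2$ at $x=1/2$, and at least $K/(1+y_0^2)>1$ at $x=K$. Hence, for small $h_0$, the equation $\Phi=1$ has a unique root $x^*\in(1/2,K)$, which is smooth on the compact set. With $T^*=qx^*$, the inequality $T\le T^*$ implies $Q\le q$. It is therefore enough to show that
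\[
H(y)=\E[F(T^*)-F(q)]/f(q)
\]
is positive on $(0,y_0]$. Since $\Phi$ is invariant under $(u_1,y)\mapsto(-u_1,-y)$ and equals $x$ at $y=0$, the function $H$ is even and $H(0)=0$.

The function $\Phi$ is also invariant under $(u_1,h)\mapsto(-u_1,-h)$, and it equals $x$ at $u_1=h=0$. So the Taylor series of $x^*-1$ in $(u_1,h)$ starts with the quadratic part of $1-\Phi|_{x=1}$. Dividing by $h^2$, we get
\begin{equation}\label{root}
T^*-q=\zeta^2+2y\zeta+(1-2\kappa_2)y^2-\frac{\{\zeta+(1-\kappa_1)y\}^2}{1+\kappa_1^2y^2}+O\bigl(h(1+|\zeta|^3)\bigr).
\end{equation}
By smoothness on the compact set, the first four $y$-derivatives of the remainder obey the same uniform bound.

By Lemma \ref{lem:f}, the function $\{F(T)-F(q)\}/f(q)-(T-q)$ and its first four derivatives are $o(1)\{1+(T-q)^2\}$, uniformly in $T\ge q/2$. Taking expectations in (\ref{root}), we conclude that $H$ converges in $C^4[-y_0,y_0]$ to
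\begin{equation}\label{Hlim}
H_\infty(y)=1+(1-2\kappa)y^2-\frac{1+(1-\kappa)^2y^2}{1+\kappa^2y^2}
=\frac{(1-2\kappa)\kappa^2y^4}{1+\kappa^2y^2}.
\end{equation}

The limit has no quadratic term, so we compute the quadratic term of $H$ exactly. Fix $(p,n,\alpha)$ and put $a=\kappa t_0$. Expanding (\ref{Q}) gives
\[
Q=T-\frac{2az}m+\frac{a^2(1-z^2)-2a(1-\nu)(T-2z^2)}{m^2}+O(m^{-3}).
\]
Apply (\ref{second}) with $\epsilon=1/\mu$, using $\E[z^2]=T/p$ and
$\E[Q_1^2]=4a^2T(n+q)/\{p(n+T)\}$. The coefficient of $\mu^{-2}$ in $H$ is
\[
\frac qp\Bigl\{2a(1-\nu)(p-2)+a^2\,\frac{q-p-2}{n+q}\Bigr\},
\]
which is positive because $q-p\to\infty$. Thus $H''(0)>0$. Taylor's formula and (\ref{Hlim}) now give, uniformly on $(0,y_0]$,
\[
\frac{H(y)}{y^4}\ge\frac16\int_0^1(1-v)^3H^{(4)}(vy)\,dv
=\frac{(1-2\kappa)\kappa^2}{1+\kappa^2y^2}+o(1)>0 .
\]
This excludes Case 1.

\medskip
For the other cases put $x_0=(1+2\kappa)/2$ and $d=(1-2\kappa)/8$.

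\begin{lemma}\label{lem:Q}
If $x_0q\le T\le2q$ and $u_1^2\le d$, then
\[
Q\le T+C(1+\zeta^2)-\Lambda,\qquad\Lambda=cq^2/(\mu^2+q).
\]
\end{lemma}
\begin{proof}
Here $(2\kappa+2d)q\le U\le2q$ and $tB\le2\kappa t_0\le2\kappa q$. So $t(1-B)\ge(m+z)^2+2dq$. By the Cauchy--Schwarz inequality, $m^2\le\{(m+z)^2+dq\}\{1+z^2/(dq)\}$. The first term of (\ref{Q}) is therefore at most
\[
U\Bigl\{1+\frac{z^2}{dq}-\frac{dq}{(m+z)^2+2dq}\Bigr\}\le T+C\zeta^2-\Lambda ,
\]
where we used $z^2\le2\zeta^2$ and $(m+z)^2\le4(\mu^2+q)$.

For the second term, note that $|mz+T|=|(m+z)z+U|\le\sqrt t\,|z|+U$ and $t\ell\ge(1-2\kappa)t+(t\psi)^2$. Also $t\psi=\kappa\min(t,t_0)\ge cU$. So this term is at most $C(1+\zeta^2)$.
\end{proof}

\noindent\textbf{Case 2.}
Here $\Lambda\to\infty$. We first show that $T\le x_0q$ implies $Q\le q$. If $T\le(1-2\kappa)q/2$, this follows from (\ref{crude}) and $B\le2\kappa$. On the rest of the range, $m^2\ge\mu^2T/q$. Hence $t/q\to\infty$ and $B\to0$ uniformly, and (\ref{crude}) applies again.

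Put $\xi=\min\{1,\Lambda-C(1+\zeta^2)\}$. By the last paragraph and Lemma \ref{lem:Q}, we have $Q\le q$ whenever $T\le q+\xi$ and $u_1^2\le d$. Hence
\[
\Pr(Q\le q)-F(q)\ge\E[F(q+\xi)-F(q)]-\Pr(u_1^2>d).
\]
The last probability is at most $\E[u_1^4]/d^2\le3/(dp)^2=o(f(q))$. By Lemma \ref{lem:f}, $F(q+1)-F(q)\sim f(q)$, and $F(q)-F(q-v)\le Cf(q)v$ for all $v\ge0$. For $v>q/2$ the latter follows from $f(q)\ge c/p$. Since $\Pr(\xi=1)\to1$ and $\E[\max(-\xi,0)]\to0$, the right side is at least $(1-o(1))f(q)>0$.

\medskip\noindent\textbf{Case 3.}
Here $\Lambda\ge cq$. Since $T/q\to1$ in probability and $\zeta$ is bounded in probability, Lemma \ref{lem:Q} gives $\Pr(Q\le q)\to1$. As $\alpha$ is bounded away from zero, this is the last contradiction.\hfill\qed

\section{Proof of Theorem \ref{th:all}}
Let $a<4/9$ and $b\ge1$. Then $B<1$ and $B'<0$, so $\Mh_0(\bd)>\bm0$. From $-2tB'\le2B$, $\psi\le3B/2$ and $tB\le a$, we get
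\[
\tr\Mh_0(\bd)/\sh^2\le p-(p-2-9a/4)B<p .
\]
This gives the claims on the MSE and the volume.

For the coverage we use Appendix B with $(p,n,\alpha)$ fixed. Put $h=(\mu^2+b)^{-1/2}$ and $\vartheta=h\mu\in[0,1]$. For $\bm\xi\in\mathbb R^p$ define
\[
G=\|\bm\xi\|^2+1-\vartheta^2,\qquad
\bm k_0=\frac{\bm\xi}G,\qquad\bm k_1=\frac{2\|\bm\xi\|^2\bm\xi}{nG^2},\qquad\bm k=\bm k_0+\bm k_1 .
\]
Evaluate these at $\bm\xi=h\X/\sh=\bm\xi_0+h\Z$, where $\bm\xi_0=\vartheta\{(n+T)/(n+q)\}^{1/2}\bm e_1$. Then $\g=-ah\bm k/2$ and
\[
Q=(\Z+\g)'(\I-ah^2\nabla\bm k_0+\g\g')^{-1}(\Z+\g).
\]
Regard $h$ and $\vartheta$ as free variables. For $T\le2q$ and small $|h|$, $G$ is bounded away from zero uniformly in $\vartheta$. So $Q\to T$ uniformly as $h\to0$, and $Q$ is smooth for $q/2\le T\le2q$. Hence $Q\le q$ for $T\le T^*$, where the root $T^*$ near $q$ is smooth in $(\bm u,h,\vartheta)$. Since $Q$ is invariant under $(\bm u,h)\mapsto(-\bm u,-h)$,
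\[
\E[F(T^*)]-F(q)=c_2(\vartheta)h^2+c_4(\vartheta)h^4+O(h^6)
\]
uniformly in $\vartheta$, with $c_2$ and $c_4$ smooth.

In the notation of (\ref{second}), with $\epsilon=h$ and all fields evaluated at $\bm\xi_0$,
\[
Q_1=-a\Z'\bm k,\qquad Q_2=-a\Z'(\nabla\bm k_1)\Z+\frac{a^2}4\{\|\bm k\|^2-(\Z'\bm k)^2\}.
\]
Both $\bm k(\bm\xi_0)$ and its $T$-derivative are $O(\vartheta)$. At $T=q$ we have $G=1$ and
\[
\dv\bm k_1=\frac2n\vartheta^2(p+2-4\vartheta^2)\ge\frac{2(p-2)}n\vartheta^2 .
\]
Thus $c_2(\vartheta)\ge(ca-Ca^2)\vartheta^2$, with $c$ and $C$ free of $a$.

At $\vartheta=0$ we have $t=T$, $b=h^{-2}$ and $Q=T(1-\psi)^2/\ell$. By (\ref{ode}),
$\ell-(1-\psi)^2=-2(1+1/n)tB'+(t-1)\psi^2$. Therefore
\[
c_4(0)=qf(q)\{2a(1+1/n)q+a^2(q-1)/4\}.
\]
Fix $a$ so small that $ca-Ca^2>0$ and $c_4(0)>0$. With new constants,
\[
\E[F(T^*)]-F(q)\ge c\vartheta^2h^2+(c-C\vartheta)h^4-Ch^6\ge ch^4-C'h^6 .
\]
Since $0<h\le b^{-1/2}$, this is positive for all $\mu\ge0$ once $b$ is large.\hfill\qed

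\end{document}
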